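# Plug-in conditional AIC never rejects heavy-tailed random effects in variance-balanced linear mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear mixed model can be made robust by giving each random effect its own random variance. We ask which data lead the conditional Akaike information criterion (CAIC), with the fitted variances plugged into its degrees of freedom, to prefer the normal model. If both models are fitted through the restricted likelihood and the design is variance-balanced with mutually orthogonal components, there are no such data. This holds for every sample size, for known or unknown error variance, and for every smooth, strictly unimodal distribution of the log-variances. We then consider one component of $q$ truly normal effects, with known error variance, a nondegenerate design of bounded spectrum, and a fixed tail parameter, which must be large unless the design is variance-balanced. CAIC selects the robust model with probability tending to one, although its prediction error is larger by order $q$. We also find the leading term of the omitted degrees of freedom for a large tail parameter.

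*Key words and phrases:* CAIC; Degrees of freedom; H-likelihood; Heavy tails; Restricted likelihood; SAIC

## 1. Introduction

The conditional Akaike information criterion (CAIC; Vaida and Blanchard, 2005) compares mixed models by their subject-specific predictions. Its penalty is the trace $\rho$ of the hat matrix, evaluated in practice at the estimated variances. Greven and Kneib (2010) showed that, with one variance component, this criterion retains a random effect whenever its estimated variance is nonzero. Corrections for the estimation of variance parameters are studied there and in Liang et al. (2008), Säfken et al. (2021) and Zheng et al. (2024). For a single common shrinkage factor, the omitted degrees of freedom are at most two (Tibshirani and Rosset, 2019).

Robust hierarchical generalized linear models (HGLMs; Lee and Nelder, 2006; Noh and Lee, 2007) obtain heavy tails by multiplying the variance of each random effect by a further random effect. Lee and Choi (2026) carried $\rho$ over to these models and introduced a related criterion, SAIC. In all six analyses of their Table 1, CAIC selects the robust HGLM. This raises a question: what would the data have to look like for CAIC to prefer normal random effects?

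In this paper, we answer this question for linear mixed models (LMMs) fitted through the restricted likelihood. In variance-balanced designs, defined in Section 3, CAIC does not prefer the normal model for any data, however light their tails. The same is true of SAIC if the normal fit has between $2$ and $n/2+1$ degrees of freedom. When the error variance is known, an exact identity shows that CAIC rewards the robust predictor for its squared distance from the normal predictor. In Section 4, we take one component of $q$ normal effects, a known error variance and a fixed tail parameter. Under spectral bounds on the design, both the bias of CAIC and the cost of its choice are of order $q$. For a large tail parameter, these results need no balance.

The closest earlier result is that of Greven and Kneib (2010). It concerns the presence of a random effect, whereas ours concerns its distribution. For the lasso, the trace of a data-dependent ridge matrix (Tibshirani, 1996) is already known to differ from the true degrees of freedom (Zou et al., 2007). We know of no earlier result showing that such a discrepancy settles the choice of a random-effects distribution for all data.

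## 2. Robust random-effects models and their information criteria

Consider the LMM
$$y=X\beta+Z_1v_1+\cdots+Z_Mv_M+e=\mu+e,\qquad e\sim N(0,\phi I_n),$$
where $X$ has full column rank $p$ and $e$ is independent of the random effects. Let $z_1,\dots,z_q$ be the columns of $Z=[Z_1\cdots Z_M]$, and let $\mathcal I_j$ index those of $Z_j$. Given $\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_q)$, the candidate models take the stacked random effects $v$ to be $N(0,\Lambda)$.

### 2.1 Preliminaries and notation

Let $\Pi_X$ be the projection onto the column space of $X$. Put $\tilde Z_j=(I-\Pi_X)Z_j$, assumed nonzero, and $\tilde z_i=(I-\Pi_X)z_i$. Norms are Euclidean for vectors and spectral for matrices. With $\Sigma=\phi I+Z\Lambda Z^\top$ and
$$P=\Sigma^{-1}-\Sigma^{-1}X(X^\top\Sigma^{-1}X)^{-1}X^\top\Sigma^{-1},$$
the restricted likelihood (Patterson and Thompson, 1971) is given, up to a constant, by
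$$-2\ell_R=y^\top Py+\log|\Sigma|+\log|X^\top\Sigma^{-1}X|.$$
Its scores are
$$s_i=2\,\partial\ell_R/\partial\Lambda_i=(z_i^\top Py)^2-z_i^\top Pz_i .$$
The residual vector is $\hat e=\phi Py$, the predictor is $\hat\mu=y-\hat e$, and $\rho=n-\phi\,\mathrm{tr}(P)$.

### 2.2 Normal and robust fits

For $i\in\mathcal I_j$, let $\Lambda_i=\lambda_je^{b_i}$ with $\lambda_j\ge0$. The normal model has $b=0$. In the robust HGLM, the $b_i$ are independent with densities proportional to $\exp\{-\Psi_j(b_i)/2\}$. We absorb the mode into $\lambda_j$, and assume that $\Psi_j$ is differentiable and
$$b\,\Psi_j'(b)>0\quad\text{for }b\neq0. \tag{2.1}$$
Inverse-gamma, gamma and log-normal variances correspond to $\Psi_j=\nu\Psi_0$, with tail parameter $\nu>0$ and
$$\Psi_0(b)=b+e^{-b}-1,\qquad e^b-1-b,\qquad b^2/2, \tag{2.2}$$
respectively. The first choice gives $t_\nu$ random effects. The second with $\nu=2$ gives the Laplace effects associated with the lasso.

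Following the adjusted profile likelihood approach of Lee and Nelder (2006), we integrate $(\beta,v)$ out of the extended likelihood and estimate the dispersion components from
$$J=-2\ell_R+\sum_j\sum_{i\in\mathcal I_j}\Psi_j(b_i).$$
The first-order conditions for a minimum are
$$\Lambda_is_i=\Psi_j'(b_i),\quad i\in\mathcal I_j, \tag{2.3}$$
$$\sum_{i\in\mathcal I_j}e^{b_i}s_i\le0,\quad\text{with equality if }\lambda_j>0, \tag{2.4}$$
$$y^\top P^2y=\mathrm{tr}(P),\quad\text{if }\phi\text{ is unknown}. \tag{2.5}$$
A *robust fit* is any solution of (2.3)–(2.5). A *normal fit* is any solution of (2.4)–(2.5) with $b=0$. We mark them by the subscripts $H$ and $N$, respectively.

### 2.3 Conditional information criteria

For known $\phi$,
$$\mathrm{CAIC}=n\log(2\pi\phi)+\|\hat e\|^2/\phi+2\rho,$$
evaluated at the fitted $\Lambda$. For unknown $\phi$, its estimate is used and $\rho$ is replaced by $\rho+1$. The subject-specific criterion of Lee and Choi (2026) is
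$$\mathrm{SAIC}=(n-2)\log\|\hat e\|^2+2\rho .$$

**Proposition 1.** *Let $\phi$ be known. In any design, both fits satisfy*
$$\mathrm{CAIC}=n\log(2\pi\phi)+2p+(\|y\|^2-\|\hat\mu\|^2)/\phi .$$

This is a rearrangement of the familiar restricted likelihood equation for a scale parameter (Harville, 1977). It shows that CAIC selects whichever model has the longer fitted vector.

## 3. CAIC and SAIC in variance-balanced designs

We call a design *variance-balanced* if
$$\tilde Z_j\tilde Z_j^\top=d_j\Pi_j,\qquad j=1,\dots,M,$$
where $d_j>0$ and the $\Pi_j$ are mutually orthogonal projections of ranks $r_j$. Examples include:

- one-way layouts with equal cluster sizes, with any cluster-level or cluster-centered covariates;
- equally replicated additive crossed layouts with an intercept;
- independent random intercepts and slopes at common centered times, with a fixed intercept and slope;
- balanced incomplete block designs with fixed blocks and random treatments.

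Nested random factors are not covered. In a variance-balanced design the normal fit is unique, and it multiplies $y_j=\Pi_jy$ by $1-w_j$, where
$$w_j=\min\{1,\ \phi_Nr_j/\|y_j\|^2\}.$$
Here $\phi_N=\phi$ if $\phi$ is known.

### 3.1 Known error variance

**Theorem 1.** *Let the design be variance-balanced, let $\phi$ be known, and assume (2.1). For every $y$ and every robust fit,*
$$\mathrm{CAIC}_N-\mathrm{CAIC}_H=\frac{\|\hat\mu_H-\hat\mu_N\|^2}{\phi}+2\sum_{j=1}^M(1-w_j)a_j, \tag{3.6}$$
*where $a_j=-(\phi/d_j)\sum_{i\in\mathcal I_j}s_i$, evaluated at the robust fit, is nonnegative.*

*The difference is positive unless $b=0$, in which case the two fits coincide. Outside a Lebesgue null set of $y$, we have $b\ne0$ whenever the normal fit gives a positive variance to a component with $r_j\ge2$.*

The theorem makes no assumption about how $y$ was generated. It applies to local solutions, and the $\Psi_j$ may depend on the data. It therefore also covers any finite estimate of the tail parameter.

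### 3.2 Unknown error variance

**Theorem 2.** *Let the design be variance-balanced, let $\phi$ be unknown, and assume (2.1). For every $y$ outside the column space of $(X,Z)$ and every robust fit,*

*(i) $\phi_H\le\phi_N$;*

*(ii) $\mathrm{CAIC}_H\le\mathrm{CAIC}_N$;*

*(iii) $\mathrm{SAIC}_H\le\mathrm{SAIC}_N$, provided that $2\le\rho_N\le n/2+1$.*

*The inequalities in (ii) and (iii) are strict unless $b=0$, and the last assertion of Theorem 1 remains valid.*

The condition in (iii) holds for all data if $p\ge2$ and $\mathrm{rank}(X,Z)\le n/2+1$.

Lee and Choi (2026) justify these criteria by asymptotic unbiasedness with a fixed number of clusters. Theorems 1 and 2 do not contradict that property. Two criteria can each have bias $o(1)$ while their difference always has the same sign.

## 4. Degrees of freedom of robust HGLMs

In this section $\phi$ is known, the $\Psi_j$ are fixed, and each fit globally minimizes $J$ within its model. Let $y^*$ be a conditionally independent copy of $y$ given $v$. The conditional Akaike information and the covariance degrees of freedom are
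$$\mathrm{CAI}=n\log(2\pi\phi)+E\|y^*-\hat\mu\|^2/\phi,\qquad \mathrm{df}=E(e^\top\hat\mu)/\phi .$$
Expanding the square (Efron, 2004) gives
$$\mathrm{CAI}-E(\mathrm{CAIC})=2(\mathrm{df}-E\rho). \tag{4.7}$$

**Proposition 2.** *In any design, $\mathrm{df}_H\ge E\rho_H$. This also holds conditionally on any value of $v$.*

To find the size of the discrepancy, consider a sequence of designs with $M=1$ and $q\to\infty$. Suppose that the normal model is true, $v\sim N(0,\lambda_0I_q)$, and that for a constant $K$,
$$\|\tilde Z_1\|^2\le K,\qquad \mathrm{tr}(\tilde Z_1^\top\tilde Z_1)\ge q/K,\qquad K^{-1}\le\lambda_0/\phi\le K. \tag{4.8}$$
These conditions allow, for example, unbalanced one-way layouts with bounded cluster sizes and any $p\le q/2$ covariates. Let $P_0$ be $P$ at $\Lambda=\lambda_0I$, and put
$$h_i=\lambda_0\,z_i^\top P_0z_i,\qquad h_i^*=\lambda_0\phi\,z_i^\top P_0^2z_i .$$

**Theorem 3.** *In this setting, let $\Psi_1=\nu\Psi_0$ with $\Psi_0$ from (2.2) and $\nu>0$ fixed. There are constants $\nu_0$ and $C$, depending only on $K$, with the following properties.*

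*(i) If $\nu\ge\nu_0$, or if the designs are variance-balanced, there is $c>0$ such that*
$$\Pr(\mathrm{CAIC}_N-\mathrm{CAIC}_H\ge cq)\to1,$$
*while for all large $q$,*
$$\mathrm{CAI}_H-\mathrm{CAI}_N\ge cq,\qquad \mathrm{df}_H-E\rho_H\ge cq .$$

*(ii) If $\nu\ge\nu_0$, then for all large $q$,*
$$\Big|\mathrm{df}_H-E\rho_H-\frac2\nu\sum_{i=1}^qh_ih_i^*\Big|\le Cq\,\nu^{-5/4}.$$

Thus CAIC and its target rank the two models in opposite orders, each by a margin proportional to $q$. The reason can be seen in (3.6). Let the subscript $0$ denote the predictor that uses the true $\lambda_0$. Either fit satisfies
$$\mathrm{CAI}=\mathrm{CAI}_0+E\|\hat\mu-\hat\mu_0\|^2/\phi. \tag{4.9}$$
Since $\hat\mu_N$ is close to $\hat\mu_0$, the squared distance between the two predictors is essentially the loss from using the robust model. In (3.6), CAIC counts this distance as a gain.

In a balanced one-way layout without fixed effects, $h_i=1-w$ and $h_i^*=w(1-w)$, where $w=\phi/(\phi+\lambda_0d_1)$. The leading omitted term is then $2qw(1-w)^2/\nu$. For the normal fit in the same layout, the omission is at most two (Tibshirani and Rosset, 2019).

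## 5. Numerical example

Let $p=0$, $Z=I_q$ and $\phi=1$. Suppose that half of the $y_i^2$ equal $20/21$ and half equal $60/7$. The sample kurtosis about zero is $1.64$, so these data have very light tails.

The normal fit has $w_1=0.21$. For $t_4$ random effects, (2.3) and (2.4) are solved by $\lambda_1=24/7$, with $\Lambda_i=3$ in the first half and $\Lambda_i=4$ in the second.

Table 1: Normal and robust fits to light-tailed data.

| Model | $\lVert\hat e\rVert^2/q$ | $\rho/q$ | $\mathrm{CAIC}/q-\log(2\pi)$ |
|---|---|---|---|
| Normal | 0.2100 | 0.7900 | 1.7900 |
| $t_4$ | 0.2012 | 0.7750 | 1.7512 |

The robust fit has smaller residuals and is also charged fewer degrees of freedom. The two terms in (3.6) are $q/840$ and $79q/2100$, which add up to the tabulated difference of about $0.0388q$.

## 6. Concluding Remarks

In variance-balanced LMMs fitted as in Section 2.2, the selection of a robust HGLM by plug-in CAIC is not evidence of heavy tails. The trace $\rho$ treats $q$ fitted variances as known, and a predictive comparison has to charge for them. Theorem 3 (ii) gives the leading charge under normality, but we do not claim that adding it yields the correct selection. The divergence correction of Liang et al. (2008) could be applied to the whole robust fit, with the boundary terms of Mikkelsen and Hansen (2018) where that fit is discontinuous.

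Our results do not cover non-normal responses, other estimators of the dispersion components, or small $\nu$ in unbalanced designs. In particular, they do not show that any of the data sets of Lee and Choi (2026) has normal random effects. Extending (3.6) to Poisson and gamma HGLMs would be of interest.

## Supplementary Materials

### S1. Proofs of Propositions 1 and 2

For both fits, (2.4) gives
$$\sum_{i\in\mathcal I_j}\Lambda_is_i=0. \tag{S1}$$
Sum over $j$ and use $Z\Lambda Z^\top=\Sigma-\phi I$, $P\Sigma P=P$ and $\mathrm{tr}(P\Sigma)=n-p$. We obtain
$$y^\top Py-\phi y^\top P^2y=n-p-\phi\,\mathrm{tr}(P),$$
that is, $\hat\mu^\top\hat e=\phi(\rho-p)$. Hence $\|\hat e\|^2+2\phi(\rho-p)=\|y\|^2-\|\hat\mu\|^2$, which proves Proposition 1.

For Proposition 2 we use the standard Gaussian exchangeable pair. Fix $v$, let $e'$ be an independent copy of $e$, and put $y_t=\mu+te+(1-t^2)^{1/2}e'$ for $0<t<1$. Let $J^*(y)$ be the minimum of $J$. It is bounded below and grows at most quadratically, so it is integrable. If $\hat P$ is fitted at $y$, then
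$$J^*(y_t)-J^*(y)\le y_t^\top\hat Py_t-y^\top\hat Py .$$
The left side has mean zero, because $y_t$ and $y$ have the same distribution. Therefore
$$0\le-2(1-t)E(e^\top\hat Py)+(1-t)^2E(e^\top\hat Pe)+(1-t^2)\phi E\,\mathrm{tr}(\hat P).$$
Dividing by $2(1-t)$ and letting $t\to1$ gives $E(e^\top\hat Py)\le\phi E\,\mathrm{tr}(\hat P)$. Thus $\mathrm{df}_H=n-E(e^\top\hat Py)\ge E\rho_H$. ∎

### S2. Proof of Theorem 1

Let $g_j=-\sum_{i\in\mathcal I_j}s_i$. For a normal fit, $g_j\ge0$ by (2.4), with equality if $\lambda_j>0$. For a robust fit with $\lambda_j=0$, (2.1) and (2.3) force $b_i=0$ on $\mathcal I_j$, so again $g_j\ge0$. For a robust fit with $\lambda_j>0$, (2.3) and (S1) give $\lambda_js_i=e^{-b_i}\Psi_j'(b_i)$ and $\sum_{i\in\mathcal I_j}\Psi_j'(b_i)=0$. Hence
$$\lambda_jg_j=\sum_{i\in\mathcal I_j}\Psi_j'(b_i)(1-e^{-b_i}). \tag{S2}$$
By (2.1), each term is positive unless $b_i=0$. Thus $a_j=\phi g_j/d_j\ge0$ in all cases.

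On the orthogonal complement of the columns of $X$, the matrix $P$ is the inverse of $\phi I+\sum_i\Lambda_i\tilde z_i\tilde z_i^\top$. By variance balance it commutes with each $\Pi_j$. Writing $P_j=\Pi_jP$, we have
$$\sum_{i\in\mathcal I_j}s_i=d_j\{y^\top P_j^2y-\mathrm{tr}(P_j)\},$$
$$\sum_{i\in\mathcal I_j}\Lambda_is_i=y^\top P_jy-r_j-\phi\{y^\top P_j^2y-\mathrm{tr}(P_j)\}.$$
Together with (S1), these give, for either fit with its own $a_j$,
$$y_j^\top\hat e=\phi(r_j-a_j). \tag{S3}$$

For the normal fit, $\Pi_j\hat e_N=w_jy_j$ with $w_j=\phi/(\phi+\lambda_jd_j)$, and its $a_j$ is zero if $w_j<1$. Equation (S3) then yields the formula for $w_j$ in Section 3. It also shows that the normal fit has $a_j=(r_j-\|y_j\|^2/\phi)_+$.

From now on, $a_j$ refers to the robust fit. Both residual vectors are orthogonal to $X$, and $\hat\mu_N=\Pi_Xy+\sum_j(1-w_j)y_j$. Thus (S3) gives
$$\hat\mu_N^\top(\hat\mu_H-\hat\mu_N)=\sum_j(1-w_j)y_j^\top(\hat e_N-\hat e_H)=\phi\sum_j(1-w_j)a_j .$$
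Expanding $\|\hat\mu_H\|^2-\|\hat\mu_N\|^2$ in Proposition 1 proves (3.6).

Suppose that $b_i\neq0$ for some $i\in\mathcal I_j$. Then $\lambda_j>0$, and $a_j>0$ by (S2). If $w_j<1$, the second term of (3.6) is positive. If $w_j=1$, then $\Pi_j\hat\mu_N=0$. In that case (S1) implies $y_j\ne0$, and $\phi P_j$ has all eigenvalues below one. So $\Pi_j\hat\mu_H\neq0$ and the first term is positive.

If $b=0$, the robust fit solves the equations of the normal fit and therefore equals it. If also $\lambda_j>0$, then (2.3) gives $w_j(\tilde z_i^\top y)^2=\phi\|\tilde z_i\|^2$ for all $i\in\mathcal I_j$. When $r_j\ge2$, two nonparallel columns then have the same value of $(\tilde z_i^\top y)^2/\|\tilde z_i\|^2$. This confines $y$ to a union of two hyperplanes. ∎

### S3. Proof of Theorem 2

Let $y_0\ne0$ be the least squares residual of $y$ on $(X,Z)$, and let $r_0=n-\mathrm{rank}(X,Z)$. Equation (S3) holds for each fit with its own $\phi$, and (2.5) becomes
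$$\|y_0\|^2/\phi=r_0+\sum_ja_j. \tag{S4}$$
Hence $\phi_N$ is the unique zero of the strictly decreasing function
$$f(\phi)=\|y_0\|^2/\phi-r_0-\sum_j(r_j-\|y_j\|^2/\phi)_+ .$$
For the robust fit, $a_j\ge0$ and $y_j^\top\hat e_H\le\|y_j\|^2$. So (S3) gives $a_j\ge(r_j-\|y_j\|^2/\phi_H)_+$, and (S4) gives $f(\phi_H)\ge0$. This proves (i).

Put $\kappa=\phi_N/\phi_H\ge1$ and $T=n-\rho$. By (2.5), each fit has $\|\hat e\|^2=\phi T$. Since $T_N=r_0+\sum_jw_jr_j$, equations (S3) and (S4) give
$$\hat e_N^\top\hat e_H=\|y_0\|^2+\sum_jw_jy_j^\top\hat e_H=\phi_H\Big\{T_N+\sum_j(1-w_j)a_j\Big\}\ge\phi_HT_N. \tag{S5}$$
The Cauchy–Schwarz inequality now yields $\kappa\ge T_N/T_H$. Moreover,
$$\mathrm{CAIC}_N-\mathrm{CAIC}_H=n\log\kappa+T_H-T_N,$$
$$\mathrm{SAIC}_N-\mathrm{SAIC}_H=(n-2)\log(\kappa T_N/T_H)+2(T_H-T_N).$$

If $t=T_N/T_H>1$, then $\kappa\ge t$ and $T_N-T_H<T_N\log t$. The two differences exceed $\rho_N\log t$ and $2(\rho_N-2)\log t$, respectively.

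If $T_H\ge T_N$, the first difference is clearly nonnegative. So is the second, because $2T-(n-2)\log T$ is strictly increasing for $T\ge n/2-1$, and $T_N\ge n/2-1$ under the condition in (iii).

In either criterion, equality requires $\kappa=1$ and $T_H=T_N$. Then (S5) forces $\hat e_H=\hat e_N$ and $\sum_j(1-w_j)a_j=0$. The last two paragraphs of Section S2 apply unchanged. They give $b=0$ and the assertion about null sets. ∎

### S4. An expansion for general designs

Rescale so that $\phi=1$. Both fits depend only on the projection of $y$ onto the column space of $\tilde Z_1$, whose dimension is at most $q$. Let $y$ and $Z$ now denote this projection and $\tilde Z_1$ in orthonormal coordinates of that space. Then $y\sim N(0,I+\lambda_0ZZ^\top)$ and $P=(I+Z\Lambda Z^\top)^{-1}$. Up to terms free of $\Lambda$, the functions $-2\ell_R$ and CAIC are
$$F(\Lambda)=y^\top Py-\log|P|\ge0,\qquad G(\Lambda)=\|Py\|^2-2\,\mathrm{tr}(P).$$

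Fix $\lambda^*\ge K$. For $0\le\lambda\le\lambda^*$, let $P_\lambda$ be $P$ at $\Lambda=\lambda I$, and define
$$x_i=z_i^\top P_\lambda y,\qquad x_i^*=z_i^\top P_\lambda^2y,$$
$$\tau_i(\lambda)=\lambda(x_i^2-z_i^\top P_\lambda z_i),\qquad\tau_i^*(\lambda)=\lambda(x_ix_i^*-z_i^\top P_\lambda^2z_i).$$
Below, $c$, $C$ and the constants in $O(\cdot)$ depend only on $K$ and $\lambda^*$. Bounds on random quantities hold with probability tending to one.

We use a uniform law of large numbers. Let $f_i$ be a polynomial of bounded degree in a fixed finite set of forms $z_i^\top P_\lambda^k(ZZ^\top)^ly$. Suppose its coefficients and their $\lambda$-derivatives are bounded. The gradient of $\sum_if_i$ in $y$ is a finite sum of vectors $P_\lambda^k(ZZ^\top)^lZa$, where $a_i$ is a partial derivative of $f_i$. Its expected squared norm is therefore $O(q)$. The Gaussian Poincaré inequality, $\mathrm{var}f(y)\le\|\mathrm{var}(y)\|E\|\nabla f\|^2$, shows that the sum has variance $O(q)$. The same holds for its $\lambda$-derivative. Integrating over $\lambda$ gives
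$$\sup_{\lambda\le\lambda^*}\Big|\sum_i(f_i-Ef_i)\Big|=O_p(q^{1/2}). \tag{S6}$$

The same argument applies to $F(\lambda I)$ and $G(\lambda I)$. Let $\omega_k$ and $\omega_{0k}$ be the corresponding eigenvalues of $P_\lambda$ and $P_{\lambda_0}$. The expected increments of $F$ and $G$ from $\lambda_0$ to $\lambda$ are
$$\sum_k\{\omega_k/\omega_{0k}-1-\log(\omega_k/\omega_{0k})\}\quad\text{and}\quad\sum_k(\omega_k-\omega_{0k})^2/\omega_{0k}.$$
By (4.8), $\mathrm{tr}\{(ZZ^\top)^2\}\ge q/K^2$. Hence
$$EF(\lambda I)-EF(\lambda_0I)\ge cq(\lambda-\lambda_0)^2,\qquad|EG(\lambda I)-EG(\lambda_0I)|\le Cq(\lambda-\lambda_0)^2. \tag{S7}$$

For $b\in\mathbb R^q$, write $\bar b_i=b_i1(|b_i|\le1)$ and $S=\sum_i\min(b_i^2,1)$.

**Lemma S1.** *Fix $L\ge1$ and put $\eta=LS+qL^{-6}$. With probability tending to one, the following hold simultaneously for all $\lambda\le\lambda^*$ and $b\in\mathbb R^q$, where $\Lambda=\lambda\,\mathrm{diag}(e^{b_i})$ and $C$ does not depend on $L$:*
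$$F(\Lambda)-F(\lambda I)+\sum_i\bar b_i\tau_i\ge-C\eta,$$
$$\Big|G(\Lambda)-G(\lambda I)+2\sum_i\bar b_i\tau_i^*\Big|\le C\eta,\qquad\|Py-P_\lambda y\|^2\le C\eta .$$
*If all $|b_i|\le1$, the first expression is also at most $C\eta$.*

*Proof.* Let $A=\{i:b_i>1\}$. Let $\Lambda^\circ$ and $P^\circ$ be obtained by setting $b_i=0$ on $A$. Put $\Delta=\Lambda^\circ-\lambda I$, $B=Z\Delta Z^\top$, $\gamma_i=1+x_i^2+x_i^{*2}$ and $Q=\sum_i\min(b_i^2,1)\gamma_i$. By (S6),
$$Q\le LS+L^{-6}\sum_i\gamma_i^7\le C\eta .$$

Both $\Delta_i^2$ and $|\Delta_i-\lambda\bar b_i|$ are at most $C\min(b_i^2,1)$. Thus $\|BP_\lambda y\|^2$, $\|BP_\lambda^2y\|^2$ and $\mathrm{tr}(B^2)$ are $O(Q)$. We use the identity
$$P^\circ-P_\lambda=-P^\circ BP_\lambda=-P_\lambda BP_\lambda+P_\lambda BP^\circ BP_\lambda$$
and the Taylor expansion $\log|P_\lambda|-\log|P^\circ|=\mathrm{tr}(P_\lambda B)+O\{\mathrm{tr}(B^2)\}$. They give
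$$F(\Lambda^\circ)=F(\lambda I)-\sum_i\bar b_i\tau_i+O(Q),\qquad G(\Lambda^\circ)=G(\lambda I)-2\sum_i\bar b_i\tau_i^*+O(Q),$$
and $\|(P^\circ)^ky-P_\lambda^ky\|^2=O(Q)$ for $k=1,2$. This proves the lemma when $A$ is empty.

In general, $D=P^\circ-P$ satisfies $0\preceq D\preceq I$ and has rank at most $|A|\le S$. Let $\Pi_A$ project onto the span of $\{z_i:i\in A\}$. The penalized least squares representation of $a^\top Pa$ and the bound $P^\circ\succeq cI$ give, for any vector $a$,
$$a^\top Pa\ge\min_{f=\Pi_Af}(a-f)^\top P^\circ(a-f)\ge a^\top P^\circ a-C\|\Pi_AP^\circ a\|^2 .$$
Taking $a=y$ and $a=P^\circ y$ shows that
$$y^\top Dy+(P^\circ y)^\top D(P^\circ y)\le C\Big\{Q+\sum_{k=1}^2\|\Pi_AP_\lambda^ky\|^2\Big\}. \tag{S8}$$

For fixed $\lambda$ and $k$, the vector $\xi=P_\lambda^ky$ is centered normal with bounded covariance. So $E\exp(c\|\Pi_A\xi\|^2)\le2^{|A|}$ for a small $c$ and every fixed set $A$. Summing over all subsets,
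$$E\sum_A\exp\{c\|\Pi_A\xi\|^2-(L+1)|A|\}\le(1+e^{-L})^q\le\exp(qe^{-L}).$$
By Markov's inequality, with probability tending to one,
$$c\|\Pi_A\xi\|^2\le(L+1)|A|+2qe^{-L}\quad\text{for all }A.$$
Apply this on a finite grid of $\lambda$ with mesh $L^{-3}$, and use $\|P_\lambda^ky-P_{\lambda'}^ky\|^2\le Cq(\lambda-\lambda')^2$. It follows that (S8) is at most $C\eta$, uniformly in $\lambda$ and $b$.

Finally, $F(\Lambda)\ge F(\Lambda^\circ)-y^\top Dy$, $\|Dy\|^2\le y^\top Dy$, and
$$G(\Lambda)-G(\Lambda^\circ)=-2(P^\circ y)^\top Dy+\|Dy\|^2+2\,\mathrm{tr}(D)=O(\eta),$$
by the Cauchy–Schwarz inequality for the form $D$. ∎

### S5. Proof of Theorem 3

Let $(\hat\lambda,b)$ be the robust fit, and drop from $J$ the terms free of the parameters. Note that $\Psi_0(b)\ge c\min(b^2,|b|)$. By (4.8), both $\sum_ih_i^2$ and $\sum_ih_ih_i^*$ are at least $c\sum_i\|z_i\|^4\ge cq$.

*Step 1: the fitted scale is bounded.* At the fit,
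$$F+\nu\sum_i\Psi_0(b_i)\le F(\lambda_0I)\le Cq .$$
So there is $C_1$ such that at most $q/(2K^2)$ of the $b_i$ are below $-C_1$. The squared norms of the remaining columns sum to at least $q/(2K)$. Since $\log(1+td)\ge(d/K)\log(1+tK)$ for $0\le d\le K$,
$$Cq\ge-\log|P|\ge\frac q{2K^2}\log(1+K\hat\lambda e^{-C_1}).$$
Thus $\hat\lambda\le\lambda^*$ for a constant $\lambda^*$, which depends only on $K$ if $\nu\ge1$.

The normal estimate is bounded in the same way, and is consistent by (S6) and (S7). Hence
$$\mathrm{CAIC}_N-\mathrm{CAIC}_0=o_p(q),\qquad\|\hat\mu_N-\hat\mu_0\|^2=o_p(q). \tag{S9}$$

*Step 2: the fit for large $\nu$.* Take $L=\nu^{1/2}$. Since $\nu$ is fixed as $q\to\infty$, terms of order $o_p(q)$ can be absorbed into the bounds below. Comparing $(\hat\lambda,b)$ with $(\hat\lambda,0)$, Lemma S1 and (S6) give
$$c\nu S\le C(qS)^{1/2}+C\nu^{1/2}S+Cq\nu^{-3}.$$
For large $\nu$, this implies $S\le Cq\nu^{-2}$ and $\eta\le Cq\nu^{-3/2}$.

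Let $m(\tau)=\min_{|t|\le1}\{\nu\Psi_0(t)-t\tau\}\le0$, with minimizer $t(\tau)$. By Taylor's theorem for small $|\tau|/\nu$, and from $|t(\tau)|\le1$ otherwise,
$$|t(\tau)|\le\frac{C|\tau|}{\nu},\qquad\Big|t(\tau)-\frac\tau\nu\Big|\le\frac{C\tau^2}{\nu^2},\qquad\Big|m(\tau)+\frac{\tau^2}{2\nu}\Big|\le\frac{C|\tau|^3}{\nu^2}.$$
Put $V(\lambda)=F(\lambda I)+\sum_im\{\tau_i(\lambda)\}$. Applying Lemma S1 to the trial values $b_i=t\{\tau_i(\lambda)\}$ gives
$$\min J\le V(\lambda)+Cq\nu^{-3/2}\qquad\text{for all }\lambda\le\lambda^*. \tag{S10}$$
For the reverse direction, $\Psi_0$ is strongly convex on $[-1,1]$ and bounded away from zero outside that interval. Together with $m\le0$, this gives
$$\min J\ge V(\hat\lambda)+c\nu\sum_i[\bar b_i-t\{\tau_i(\hat\lambda)\}]^2-Cq\nu^{-3/2}. \tag{S11}$$

Combining (S11) with (S10) at $\lambda=\hat\lambda$ yields
$$\sum_i\{\bar b_i-\tau_i(\hat\lambda)/\nu\}^2\le Cq\nu^{-5/2}. \tag{S12}$$
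Next, (S6) gives, uniformly in $\lambda$,
$$V(\lambda)=EF(\lambda I)-\frac1{2\nu}\sum_iE\tau_i(\lambda)^2+O(q\nu^{-2}),$$
and $\sum_iE\tau_i(\lambda)^2$ is $Cq$-Lipschitz. Let $\delta=\hat\lambda-\lambda_0$. Then (S7), (S11) and (S10) at $\lambda=\lambda_0$ give $c\delta^2\le C|\delta|/\nu+C\nu^{-3/2}$. Thus $\delta^2\le C\nu^{-3/2}$.

*Step 3: the difference in CAIC for large $\nu$.* At $\lambda=\lambda_0$,
$$E(\tau_i\tau_i^*)=2\lambda_0^2\,\mathrm{var}(x_i)\,\mathrm{cov}(x_i,x_i^*)=2h_ih_i^*.$$
The function $\sum_iE\{\tau_i(\lambda)\tau_i^*(\lambda)\}$ is $Cq$-Lipschitz. Insert (S12) and the bound on $\delta$ into Lemma S1, and use (S6), (S7) and the Cauchy–Schwarz inequality. We obtain
$$\mathrm{CAIC}_0-\mathrm{CAIC}_H=\frac4\nu\sum_ih_ih_i^*+O(q\nu^{-5/4}),\qquad\|\hat\mu_H-\hat\mu_0\|^2\le Cq\nu^{-3/2}. \tag{S13}$$
Choose $\nu_0$ large enough that the leading term dominates for $\nu\ge\nu_0$. With (S9), this proves the first assertion of (i) for these $\nu$.

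*Step 4: variance-balanced designs with $\nu<\nu_0$.* Since $E\tau_i(\lambda_0)^2=2h_i^2$, we may assume that (S10) at $\nu_0$ gives $\min J\le F(\lambda_0I)-c_1q$ for some $c_1>0$. The same bound holds for smaller $\nu$, because $\Psi_0\ge0$.

From here to the end of this step, constants may depend on $\nu$. Lemma S1, (S6) and (S7) give
$$\min J\ge F(\lambda_0I)-o_p(q)-C(qS)^{1/2}-C(LS+qL^{-6}).$$
Choosing $L$ with $CL^{-6}<c_1/2$ shows that $S\ge cq$. By (S2), $\hat\lambda g_1\ge cS$. Since $\hat\lambda\le\lambda^*$ and $K^{-1}\le d_1\le K$, we have $a_1\ge cq$. Consistency of the normal fit gives $1-w_1\ge c$. Theorem 1 now yields $\mathrm{CAIC}_N-\mathrm{CAIC}_H\ge cq$.

*Step 5: prediction error and degrees of freedom.* In the reduced coordinates, $E(Zv\mid y)=y-P_{\lambda_0}y$. The remaining part of $\hat\mu-\mu$ is $\Pi_Xe$ for every predictor considered. This proves (4.9).

By Proposition 1 and $\|y-Py\|\le\|y\|$,
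$$\mathrm{CAIC}_N-\mathrm{CAIC}_H\le2\|y\|\,\|\hat\mu_H-\hat\mu_N\|,$$
where the reduced vector satisfies $\|y\|^2\le Cq$. The first assertion of (i) and (S9) therefore imply $\|\hat\mu_H-\hat\mu_0\|^2\ge cq$, for some $c>0$ depending on $\nu$.

All the squared distances and differences in CAIC above are bounded in absolute value by $C(\|y\|^2+q)$, whose second moment is $O(q^2)$. Events of vanishing probability thus contribute $o(q)$ to their expectations. By (4.9) and (S9), $\mathrm{CAI}_H-\mathrm{CAI}_N\ge cq$ for large $q$.

Finally, $E(\mathrm{CAIC}_0)=\mathrm{CAI}_0$ because $\hat\mu_0$ is linear in the data. So (4.7) and (4.9) give
$$2(\mathrm{df}_H-E\rho_H)=E\|\hat\mu_H-\hat\mu_0\|^2+E(\mathrm{CAIC}_0-\mathrm{CAIC}_H).$$
This proves the last assertion of (i). Substituting (S13) proves (ii). ∎
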